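# On the Variance of Unbiased Active Learning: How and How Far to Reduce It

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective weights remove the bias of active learning, but they add variance because they are chosen without knowledge of future proposals. We determine this cost exactly for budgets that are small relative to the pool. When acquisition probabilities vary by a factor of at most $\kappa$, the LURE estimator of Farquhar, Gal and Rainforth can have $(\kappa+1)^2/(4\kappa)$ times the variance of a Horvitz–Thompson oracle. We give a closed-form, exactly unbiased estimator that lowers this factor to $(\kappa-1)^2/(\kappa\ln^2\kappa)$ for every adaptive proposal. For every $\kappa>1$, this constant is optimal among all unbiased estimators computed from the acquisition log. More generally, we characterize all attainable variance guarantees that are expressed through each point's average acquisition probability.

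## 1 Introduction

When labels are expensive, it is natural to request them one at a time and let earlier answers guide later requests. The resulting data are not representative of the population. Farquhar et al. (2021) showed how to correct for this in pool-based active learning. Their Plain and Levelled Unbiased Risk Estimators, PURE and LURE, are unbiased for any positive adaptive proposal. They also computed both variances and proved, under a condition on the proposal, that LURE has the smaller one.

This leaves open how small the variance of an unbiased correction can be. PURE and LURE give each acquisition step one weight, shared by all points. Yet a given step may be likely to select some points and very unlikely to select others. An oracle that knew all the proposals in advance would weight the steps differently for each point. An active learner cannot copy it, because later proposals depend on labels that have not yet been seen.

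We show how much of the oracle's advantage can be recovered without introducing bias or changing the acquisition scheme. For each point we track an interval that must contain its average acquisition probability. Each step is then weighted according to the values that it eliminates from this interval.

Our main contributions are:

1. We extend the unbiasedness and variance theorem of Farquhar et al. to point-dependent weights, and construct a family of such estimators with finite-sample variance bounds.
2. We show that one member reduces the worst-case loss against the oracle from $(\kappa+1)^2/(4\kappa)$ to $(\kappa-1)^2/(\kappa\ln^2\kappa)$, and that this constant is optimal.
3. We prove that the family contains an estimator for every attainable guarantee of this type. We also show that full knowledge of the acquisition scheme cannot improve the optimal constant to leading order in $\kappa$.

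## 2 Variance in Active Learning

Let $\mathcal D=(x_i,y_i)_{i\le N}$ be an i.i.d. pool with hidden labels. As in Farquhar et al., the model under evaluation is fixed. Its loss on point $i$ is $L_i$, the population risk is $r=\mathbb E L_1$, and the pool risk is $\hat R=N^{-1}\sum_iL_i$. Losses may have either sign, so they can also be residuals from a fixed control variate.

We acquire $M<N$ labels. Let $U_m$ be the set of indices not acquired before step $m$. An *acquisition scheme* computes a positive probability vector $q_m$ on $U_m$ from the inputs and the earlier indices and labels, and draws $i_m\sim q_m$. Any random seed used in computing proposals is regarded as part of the scheme. Write $\tau_i$ for the step at which $i$ is acquired, with $\tau_i=\infty$ if it never is.

PURE and LURE both have the form

$$
\sum_{m=1}^M\gamma_ma_m,\qquad a_m=\frac1N\Big(\frac{L_{i_m}}{q_m(i_m)}+\sum_{t<m}L_{i_t}\Big),\qquad\sum_m\gamma_m=1. \tag{1}
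$$

PURE takes $\gamma_m=1/M$, and LURE takes $\gamma_m=\frac{N(N-M)}{M(N-m)(N-m+1)}$.

**Exposure.** Fix $\beta>0$ and $\kappa>1$, and put $b=\beta/N$. A scheme is *in the band* if

$$
b\le q_m(i)\le\kappa b\qquad\text{for all }m\text{ and all }i\in U_m.
$$

The lower bound is the condition on the proposal under which Farquhar et al. prove consistency. Our variance bounds need only this half.

For $m\le\tau_i$, define the *level* $\sigma_m(i)$ to be $q_m(i)/b$ clipped to $[1,\kappa]$. For $m>\tau_i$, set $\sigma_m(i)=\kappa$. The *exposure* of point $i$ is

$$
h_i=\frac1M\sum_{m=1}^M\sigma_m(i)\in[1,\kappa].
$$

A *profile* is a positive continuous function $\varphi$ on $[1,\kappa]$. We state variance guarantees in terms of

$$
V(\varphi)=\frac{1}{N^2bM}\sum_{i=1}^NL_i^2\,\mathbb E[\varphi(h_i)\mid\mathcal D].
$$

The *oracle variance* $V^*$ is $V(\varphi)$ for $\varphi(h)=1/h$. To interpret it, suppose that the scheme is in the band, the exposures are predetermined for points that remain unacquired, and $M/N\to0$. Then $i$ is acquired with probability $\pi_i\sim bMh_i$, and $V^*\sim N^{-2}\sum_iL_i^2(1/\pi_i-1)$. This is the variance of the Horvitz–Thompson (1952) estimator under independent sampling with known $\pi_i$.

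Setting the level to $\kappa$ after acquisition makes $V^*$ as small as possible. In the band, the convention affects a given point with probability at most $\kappa\beta M/N$.

**Comparing estimators.** The *log* consists of the inputs and $(q_m,i_m,y_{i_m})_{m\le M}$, including the full proposal vectors. An estimator $T$ is *universally unbiased* if it is a function of the log, possibly nonlinear or randomized, and $\mathbb E[T\mid\mathcal D]=\hat R$ for every pool and every scheme in the band.

For asymptotic comparisons we fix $\beta\in(1/\kappa,1)$, so that the uniform proposal lies strictly inside the band. We take any sequence of sizes with $M\to\infty$ and $M/N\to0$. An estimator *attains* $\varphi$ if

$$
\operatorname{Var}[T\mid\mathcal D]\le(1+o(1))\,V(\varphi)
$$

uniformly over pools and over schemes in the band. Its *inefficiency* is the infimum of the constants $C$ for which it attains $C/h$. All our lower bounds use only zero–one losses.

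## 3 Unbiased Active Learning: $\tilde R_\nu$ and $\tilde R_{\rm MURE}$

We first let the weights in (1) depend on the point. We then give a rule for choosing them, and finally select the version of the rule with the smallest inefficiency.

### 3.1 $\tilde R_\alpha$: Point-Dependent Weights

An *allocation* assigns a real number $\alpha_m(i)$ to each $i\in U_m$ before the $m$th draw, in such a way that $\sum_m\alpha_m(i)=1$ for every point that is never acquired. Write $u_m(i)=1-\sum_{k\le m}\alpha_k(i)$ for the weight that remains after step $m$, and define

$$
\tilde R_\alpha=\frac1N\sum_{m=1}^M\Big(\frac{\alpha_m(i_m)}{q_m(i_m)}+u_m(i_m)\Big)L_{i_m}. \tag{2}
$$

In Appendix A.1 we prove:

**Lemma 1.** *For every allocation, $\mathbb E[\tilde R_\alpha\mid\mathcal D]=\hat R$ and*

$$
\operatorname{Var}[\tilde R_\alpha\mid\mathcal D]=\frac1{N^2}\sum_{m=1}^M\mathbb E\Big[\sum_{i\in U_m}\frac{\alpha_m(i)^2L_i^2}{q_m(i)}-\Big(\sum_{i\in U_m}\alpha_m(i)L_i\Big)^2\Bigm|\mathcal D\Big]. \tag{3}
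$$

The choice $\alpha_m(i)=\gamma_m$ gives (1). Averaging over the pool then recovers Theorems 1 and 3 of Farquhar et al.

### 3.2 $\tilde R_\nu$: Bracketed Unbiased Risk Estimators

After $m$ steps, the exposure of point $i$ is known to lie between

$$
h_m^-(i)=\frac{\sum_{k\le m}\sigma_k(i)+(M-m)}{M}\quad\text{and}\quad h_m^+(i)=\frac{\sum_{k\le m}\sigma_k(i)+\kappa(M-m)}{M}.
$$

These brackets are nested, and shrink from $[1,\kappa]$ to $\{h_i\}$. Given a square-integrable probability density $\nu$ on $[1,\kappa]$, let $\tilde R_\nu$ be the estimator (2) with

$$
u_m(i)=\int_{h_m^-(i)}^{h_m^+(i)}\nu,\qquad\alpha_m(i)=u_{m-1}(i)-u_m(i). \tag{4}
$$

Its weights are nonnegative and require one running sum per point. Its variance is controlled by the nonincreasing profile

$$
\varphi_\nu(h)=(\kappa-1)\Big(\frac1\kappa\int_1^h\nu^2+\int_h^\kappa\nu^2\Big), \tag{5}
$$

as we prove in Appendix A.2.

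**Theorem 1.** *For every scheme, $\mathbb E[\tilde R_\nu\mid\mathcal D]=\hat R$. If $q_m(i)\ge b$ for all $m$ and $i\in U_m$, then for all $M<N$ and every pool,*

$$
\operatorname{Var}[\tilde R_\nu\mid\mathcal D]\le V(\varphi_\nu).
$$

*If also $\mathbb EL_1^2<\infty$, then $\mathbb E\tilde R_\nu=r$ and $\tilde R_\nu$ is consistent, with*

$$
\mathbb E(\tilde R_\nu-r)^2\le\frac{\operatorname{Var}L_1}{N}+\frac{\varphi_\nu(1)\,\mathbb EL_1^2}{\beta M}.
$$

The uniform density gives PURE. Its profile is $(\kappa+1-h)/\kappa$, the chord joining the endpoints of the oracle profile $1/h$.

### 3.3 $\tilde R_{\rm MURE}$: Minimax Unbiased Risk Estimator

Taking $\nu(h)=1/(h\ln\kappa)$ gives

$$
\tilde R_{\rm MURE}=\frac1N\sum_{m=1}^M\Big(\frac{u_{m-1}(i_m)-u_m(i_m)}{q_m(i_m)}+u_m(i_m)\Big)L_{i_m},\qquad u_m(i)=\log_\kappa\frac{h_m^+(i)}{h_m^-(i)}.
$$

Our main result follows (see Appendix A.3 for the proof).

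**Theorem 2.** *$\tilde R_{\rm MURE}$ is unbiased for every scheme. If $q_m(i)\ge b$ for all $m$ and $i\in U_m$, then for all $M<N$ and every pool,*

$$
\operatorname{Var}[\tilde R_{\rm MURE}\mid\mathcal D]\le C_\kappa V^*,\qquad C_\kappa=\frac{(\kappa-1)^2}{\kappa\ln^2\kappa}.
$$

*For every $\kappa>1$, no universally unbiased estimator has inefficiency less than $C_\kappa$.*

The proposals need not converge, improve over time, or satisfy any monotonicity condition.

## 4 Understanding the Limits on Variance

To measure the improvement, we first give the corresponding constant for existing estimators (proof in Appendix A.4).

**Theorem 3.** *PURE and LURE both have inefficiency*

$$
K_\kappa=\frac{(\kappa+1)^2}{4\kappa}.
$$

*Every estimator of the form (1) has inefficiency at least $K_\kappa$, even if each $\gamma_m$ is chosen from the data available before the $m$th draw.*

Here $K_\kappa$ is the constant in Kantorovich's inequality. With $t=\frac12\ln\kappa$, we have $K_\kappa=\cosh^2t$ and $C_\kappa=(\sinh t)^2/t^2$. Since $\tanh t<t$, the improvement is strict for every $\kappa>1$. The ratio $K_\kappa/C_\kappa$ grows like $\frac14\ln^2\kappa$.

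| $\kappa$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| PURE and LURE, $K_\kappa$ | 3.03 | 25.5 | 250.5 | 2500.5 |
| MURE, $C_\kappa$ | 1.53 | 4.62 | 20.9 | 117.9 |

Inefficiency treats all exposures equally, and other criteria may be preferred. The bracketed estimators suffice for any criterion that can be expressed by a profile. For a distribution function $F$ on $[1,\kappa]$, define

$$
w_F=1+(\kappa-1)F,\qquad\Psi(F)=\frac{\kappa-1}{\kappa}\Big(\int_1^\kappa\frac{dh}{w_F(h)}\Big)^{-1},
$$

and let $\nu_F$ be the density proportional to $1/w_F$. In Appendix A.5 we prove:

**Theorem 4.** *For every $F$, the minimum of $\int\varphi_\nu\,dF$ over $\nu$ is $\Psi(F)$, and it is achieved by $\nu_F$. For a profile $\varphi$, the following are equivalent.*

*(a) Some universally unbiased estimator attains $\varphi$.*

*(b) $\int\varphi\,dF\ge\Psi(F)$ for every distribution function $F$ on $[1,\kappa]$.*

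*(c) $\varphi\ge\varphi_\nu$ for some density $\nu$.*

Thus any such guarantee that holds asymptotically for some estimator holds at every sample size for a bracketed estimator.

One could try to do better by using more than the log. For example, Rao–Blackwellization reruns the acquisition scheme on reorderings of the observed data. The next result shows that this cannot improve the worst case to leading order in $\kappa$ (proof in Appendix A.6).

**Theorem 5.** *Let $\kappa>8$, $\beta=4/\kappa$ and $N=2M^2+1$. For every $M\ge3$ there are inputs, a finite label set, a loss with values in $\{0,1\}$, and a single scheme in the band, with the following property. Suppose that for infinitely many $M$ some estimator $T$, which may depend on this scheme, satisfies $\mathbb E[T\mid\mathcal D]=\hat R$ and $\operatorname{Var}[T\mid\mathcal D]\le CV^*$ for every labelling. Then*

$$
C\ge\frac{(\kappa-8)^2}{\kappa(3+\ln\kappa)^2}.
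$$

*The right side is $(1-o(1))C_\kappa$ as $\kappa\to\infty$.*

## 5 Related Work

The closest work is Farquhar et al. (2021). The terms $a_m$ go back to Raj (1956), and their Rao–Blackwellization to Murthy (1957). LURE underlies active testing (Kossen et al., 2021; Berrada et al., 2025). Ashouritaklimi et al. (2026) and Wu et al. (2026) add control variates and prove central limit theorems. With the control variate held fixed, their estimators are (1) applied to residuals, so Theorem 3 covers them. The same control variates can be used with our weights.

Owen and Zhou (2020) and Hamilton et al. (2025) study how to weight steps when the proposal improves over time. Their weights are again shared by all points.

Point-dependent weights are standard in multiple importance sampling with fixed proposals. Our oracle corresponds to the balance heuristic of Veach and Guibas (1995). Cornuet et al. (2012) apply that heuristic to adaptive proposals, giving up exact unbiasedness. Li and Simchi-Levi (2026) use the average propensity as an efficiency benchmark for sequential experiments. Lemma 1 applies the known principle that weights chosen before each draw and summing to one preserve unbiasedness; see Hu et al. (2026), and Hadad et al. (2021) for related adaptive weights. Our contribution is the rule (4) and the matching lower bounds.

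Cohen (2014) studies competitive ratios for the variance of unbiased estimators in a different sampling model. Spending a fixed resource as possible futures are ruled out is similar in spirit to the threat-based trading rules of El-Yaniv et al. (2001). Aronow and Lopatto (2026) give minimax results for unbiased estimation under known designs. Our proof of Theorem 4 uses a covariance argument in the style of Godambe and Joshi (1965), and our proof of Theorem 5 uses the secret sharing of Shamir (1979).

## 6 Applying $\tilde R_\nu$ and $\tilde R_{\rm MURE}$

**Choosing the band.** A softmax whose logits lie in an interval of length $\Delta$ satisfies $e^{-\Delta}/N\le q_m(i)\le e^{\Delta}/(N-M+1)$. An $\epsilon$-greedy scheme satisfies the lower bound with $\beta=\epsilon$, and $\kappa$ then acts as a clipping parameter. A poor choice of $\beta$, $\kappa$ or $\nu$ never causes bias.

**Using prior information.** Let $F$ be the distribution of exposures when points are weighted by $L_i^2$. Then $V(\varphi_\nu)$ is proportional to $\int\varphi_\nu\,dF$, so $\nu_F$ gives the best bound. The uniform density is optimal only when $F$ is supported on $\{1,\kappa\}$.

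Suppose, for example, that all exposures are known to be at least $h_0$. Taking $F$ to be a point mass at $h_0$ gives $\varphi_{\nu_F}(h_0)=\Psi(F)=1/h_0$. We then obtain the oracle variance at exposure $h_0$, however the scheme distributes that exposure over time. In the example of Appendix A.4, this improves on LURE asymptotically by at least the full factor $K_\kappa$.

**What is given up.** MURE does not beat LURE on every proposal. LURE already matches the oracle to first order when each point's level is constant over time. Some loss of this kind is unavoidable. By Cauchy–Schwarz, $\varphi_\nu(1)\ge1$, with equality only for uniform $\nu$. By Theorem 4, an attainable profile with $\varphi(1)=1$ therefore lies on or above the chord.

Intermediate densities give a compromise. For $\kappa=100$ and $\nu(h)\propto h^{-1/2}$, formula (5) gives $h\varphi_\nu(h)<1.41$ at both endpoints and $h\varphi_\nu(h)<11.7$ throughout. The corresponding values for LURE are $1$ and $25.5$.

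## 7 Conclusions

Letting corrective weights depend on each point's proposal history preserves exact unbiasedness and lowers the worst-case variance. The best possible factor over the oracle is $(\kappa-1)^2/(\kappa\ln^2\kappa)$, and MURE attains it at negligible computational cost.

The results suggest three guidelines. LURE remains suitable when proposals hardly change. MURE gives the best protection when they may change arbitrarily within a known band. When the exposure distribution $F$ can be anticipated, $\tilde R_{\nu_F}$ has the best guarantee.

Our upper bounds hold for every budget, but we prove optimality only as $M/N\to0$. We also treat the model as fixed, so we do not address the separate bias caused by overfitting.

## A Proofs

### A.1 Proof of Lemma 1

Condition on $\mathcal D$ and put

$$
\xi_m=\frac{\alpha_m(i_m)L_{i_m}}{q_m(i_m)}-\sum_{i\in U_m}\alpha_m(i)L_i.
$$

In $\sum_m\xi_m$, the coefficient of $L_i$ is $-1$ if $\tau_i=\infty$. It is $\alpha_m(i)/q_m(i)+u_m(i)-1$ if $\tau_i=m$. Hence $\tilde R_\alpha-\hat R=N^{-1}\sum_m\xi_m$.

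Given the first $m-1$ draws, $\xi_m$ has mean zero, and its variance is the expression inside the expectation in (3). Both claims follow because martingale differences have mean zero and are orthogonal. ∎

### A.2 Proof of Unbiasedness and Variance for $\tilde R_\nu$: Theorem 1

For $i\in U_m$, the bracket at step $m$ is determined by $q_1(i),\dots,q_m(i)$, so it is known before the $m$th draw. Also $u_0=1$ and $u_M=0$. Thus (4) is an allocation, and Lemma 1 gives unbiasedness.

Fix a point, drop it from the notation, and use (4) for all $m\le M$. Step $m$ removes the intervals $I_m^-=[h_{m-1}^-,h_m^-]$ and $I_m^+=[h_m^+,h_{m-1}^+]$ from the bracket. Their lengths are $(\sigma_m-1)/M$ and $(\kappa-\sigma_m)/M$, so

$$
\kappa|I_m^-|+|I_m^+|=\frac{(\kappa-1)\sigma_m}{M}.
$$

By Cauchy–Schwarz,

$$
\alpha_m^2=\Big(\int_{I_m^-}\nu+\int_{I_m^+}\nu\Big)^2\le\frac{(\kappa-1)\sigma_m}{M}\Big(\frac1\kappa\int_{I_m^-}\nu^2+\int_{I_m^+}\nu^2\Big).
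$$

Up to endpoints, the $I_m^-$ partition $[1,h]$ and the $I_m^+$ partition $[h,\kappa]$. Dividing by $\sigma_m$ and summing gives, on every run,

$$
\sum_{m=1}^M\frac{\alpha_m^2}{\sigma_m}\le\frac{\varphi_\nu(h)}{M}. \tag{6}
$$

If $q_m(i)\ge b$, then $q_m(i)\ge b\sigma_m(i)$ for $i\in U_m$. Dropping the subtracted square in (3) and applying (6) to each point gives the bound $V(\varphi_\nu)$.

Finally, $\varphi_\nu\le\varphi_\nu(1)$, so $\mathbb EV(\varphi_\nu)\le\varphi_\nu(1)\mathbb EL_1^2/(\beta M)$. The population claims follow from the laws of total expectation and variance. ∎

### A.3 Proof of the Optimality of $\tilde R_{\rm MURE}$: Theorem 2

For $\nu(h)=1/(h\ln\kappa)$,

$$
\varphi_\nu(h)=\frac{\kappa-1}{\ln^2\kappa}\Big(\frac1\kappa-\frac1{\kappa h}+\frac1h-\frac1\kappa\Big)=\frac{C_\kappa}{h}.
$$

Theorem 1 now gives unbiasedness and the upper bound.

For the lower bound we use Theorem 4, which is proved independently below. Take $F$ uniform on $[1,\kappa]$, so that $w_F(h)=h$. If $C/h$ is attained, condition (b) reads

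$$
\frac{C\ln\kappa}{\kappa-1}\ge\frac{\kappa-1}{\kappa\ln\kappa}.
$$

This is $C\ge C_\kappa$. ∎

### A.4 Proof of the Inefficiency of Shared Weights: Theorem 3

**Upper bound.** For PURE and LURE, $M\gamma_m\le N/(N-M+1)\to1$. Applying (6) with uniform $\nu$ gives

$$
M\sum_m\frac{\gamma_m^2}{\sigma_m}\le(1+o(1))\frac{\kappa+1-h}{\kappa}\le(1+o(1))\frac{K_\kappa}{h}.
$$

By (3), the inefficiency is at most $K_\kappa$.

**Test schemes.** Since $\beta<1<\kappa\beta$, we can fix $\varepsilon>0$ with $1-\varepsilon\kappa\beta\ge\beta$ and $\kappa\beta(1-2\varepsilon)\ge1$. Suppose that $n,M\le\varepsilon N$, and take sequences $g^{(1)},\dots,g^{(n)}\in\{1,\kappa\}^M$.

The associated *test scheme* gives each unacquired $i\le n$ probability $bg_m^{(i)}$ at step $m$. It divides the remaining mass equally among the other unacquired points. Each of these receives between $(1-\varepsilon\kappa\beta)/N$ and $1/((1-2\varepsilon)N)$, so the scheme is in the band.

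**Lower bound.** Take $n=2\lceil\sqrt{MN}\rceil$, so that $M/n\to0$ and $n/N\to0$. Give half of the first $n$ points the sequence $(1,\kappa,1,\kappa,\dots)$ and the other half $(\kappa,1,\kappa,1,\dots)$. Let $L_i=1$ for $i\le n$ and $L_i=0$ otherwise.

At every step, at least $n/2-M$ of these points remain at each of the two levels. Also $\sum_m\gamma_m^2\ge1/M$ on every run. For large $M$, (3) therefore bounds the variance below by

$$
\frac1{N^2M}\Big[\Big(\frac n2-M\Big)\frac{\kappa+1}{\kappa b}-n^2\Big]=(1+o(1))\frac{n}{N^2bM}\cdot\frac{\kappa+1}{2\kappa}.
$$

For $i\le n$ we have $h_i\ge(\kappa+1)\lfloor M/2\rfloor/M$, so

$$
V^*\le(1+o(1))\frac{n}{N^2bM}\cdot\frac{2}{\kappa+1}.
$$

The ratio of these bounds tends to $K_\kappa$. ∎

### A.5 Proof of the Characterization of Attainable Profiles: Theorem 4

We first construct a random sequence of levels whose average has any prescribed distribution.

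**Lemma 2.** *Let $J$ be a random variable on $\{0,\dots,M\}$. Put $w_e=1+(\kappa-1)\mathbb P(J<e)$ for $1\le e\le M$, and $Z=\sum_e1/w_e$. There are a random sequence $g\in\{1,\kappa\}^M$ and a martingale $\lambda_0,\dots,\lambda_M$ in its natural filtration such that $\#\{m:g_m=\kappa\}$ has the law of $J$, and*

$$
\lambda_0=\frac1\kappa,\qquad\mathbb E\sum_{m=1}^Mg_m\lambda_m^2=\frac Z\kappa.
$$

*Proof.* Start with the integers $1,\dots,M$. At step $m$, remove the smallest remaining integer if $g_m=\kappa$, and the largest if $g_m=1$. Call the removed integer $e_m$, and set $\lambda_m=1/(g_mw_{e_m})$ and $\lambda_0=1/\kappa$.

Suppose that $a,\dots,c$ remain before step $m$. The two possible values of $\lambda_m$ are $1/(\kappa w_a)$ and $1/w_c$. With $w_0=1$ and $w_{M+1}=\kappa$, monotonicity of $w$ gives

$$
\frac1{\kappa w_a}\le\frac1{\kappa w_{a-1}}\le\frac1\kappa\le\frac1{w_{c+1}}\le\frac1{w_c}.
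$$

The value $\lambda_{m-1}$ is one of the three middle terms. We can therefore choose the conditional law of $g_m$ so that $\lambda$ is a martingale.

Let $J'=\#\{m:g_m=\kappa\}$, and let $m(e)$ be the step at which $e$ is removed. This is a bounded stopping time, and $g_{m(e)}=\kappa$ exactly when $J'\ge e$. Optional stopping gives

$$
\frac1\kappa=\mathbb E\lambda_{m(e)}=\frac{1+(\kappa-1)\mathbb P(J'<e)}{\kappa w_e}.
$$

Thus $J'$ has the law of $J$. Finally, $\sum_mg_m\lambda_m^2=\sum_e\lambda_{m(e)}/w_e$, which has mean $Z/\kappa$. ∎

**The minimum over $\nu$.** By Fubini's theorem and Cauchy–Schwarz,

$$
\int\varphi_\nu\,dF=\frac{\kappa-1}{\kappa}\int_1^\kappa\nu^2w_F\ge\Psi(F),
$$

with equality exactly when $\nu=\nu_F$ almost everywhere.

**(c) implies (a).** This is Theorem 1.

**(a) implies (b).** Let $T$ attain $\varphi$. Take $H\sim F$ and apply Lemma 2 to $J=\lfloor M(H-1)/(\kappa-1)\rfloor$. Then $Z/M$ is a normalized Riemann sum of the bounded monotone function $h\mapsto1/w_F(h-)$. Hence

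$$
\frac{M}{\kappa Z}\to\Psi(F). \tag{7}
$$

Let $n=\lfloor\varepsilon N\rfloor$. Draw independent copies $(g^{(i)},\lambda^{(i)})$ for $i\le n$, and run the associated test scheme from Appendix A.4. Independently, let $L_1,\dots,L_n$ be i.i.d. Bernoulli variables with mean $p=1/M$, and set the other losses to zero. The inputs are fixed and each label equals its loss. Realize the draws, and any randomization in $T$, using further independent uniform variables.

Put $v=p(1-p)$ and

$$
S=\sum_{i\le n}\sum_{m\le M}(L_i-p)\,\mathbf 1\{\tau_i=m\}\,\lambda_m^{(i)}.
$$

The scheme ignores the labels, so $\mathbb ES=0$ and all cross terms in $\mathbb ES^2$ vanish. Given the sequences, the event $\tau_i=m$ has probability at most $bg_m^{(i)}$. Lemma 2 therefore gives

$$
\mathbb ES^2\le\frac{nvbZ}{\kappa}. \tag{8}
$$

To compute $\mathbb E[TS]$, we use two observations.

First, the scheme stops using $g^{(i)}$ once $i$ is acquired. Thus $T(L_i-p)\mathbf 1\{\tau_i=m\}$ is a function of $g^{(i)}_1,\dots,g^{(i)}_m$ and of variables independent of $g^{(i)}$. By the martingale property, we may replace $\lambda_m^{(i)}$ by $\lambda_M^{(i)}$ in the corresponding term of $\mathbb E[TS]$.

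Second, $T\mathbf 1\{\tau_i=\infty\}\lambda_M^{(i)}$ does not depend on $L_i$, so its product with $L_i-p$ has mean zero.

Combining these gives

$$
\mathbb E[TS]=\sum_{i\le n}\mathbb E\big[T(L_i-p)\lambda_M^{(i)}\big]=\sum_{i\le n}\mathbb E\big[\hat R(L_i-p)\lambda_M^{(i)}\big]=\frac{nv}{N\kappa}. \tag{9}
$$

The middle equality uses unbiasedness for each fixed scheme and pool.

By (8), (9) and Cauchy–Schwarz, $\operatorname{Var}T\ge nv/(N^2b\kappa Z)$. Subtracting $\operatorname{Var}\hat R=nv/N^2$ gives

$$
\mathbb E\operatorname{Var}[T\mid\mathcal D,\text{scheme}]\ge\frac{nv}{N^2bM}\Big(\frac{M}{\kappa Z}-bM\Big).
$$

Since $T$ attains $\varphi$, the left side is at most

$$
(1+o(1))\frac{np}{N^2bM}\,\mathbb E\varphi(h_1).
$$

Unless point 1 is acquired, which has probability at most $\kappa bM\to0$, its exposure is the average of $g^{(1)}$. This average has the law of $1+(\kappa-1)J/M$, which converges to $F$. Therefore $\mathbb E\varphi(h_1)\to\int\varphi\,dF$. Together with (7) and $v/p\to1$, this proves (b).

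**(b) implies (c).** We use the following case of Sion's (1958) minimax theorem. Let $X$ and $Y$ be compact convex subsets of topological vector spaces. If $f(x,y)$ is continuous and convex in $x$, and continuous and concave in $y$, then $\min_x\max_yf=\max_y\min_xf$.

Let $X$ be the set of nonincreasing densities on $[1,\kappa]$ bounded by $\kappa/(\kappa-1)$. It is convex and contains every $\nu_F$. It is compact in $L^2$, by Helly's selection theorem and bounded convergence. Let $Y$ be the set of probability measures on $[1,\kappa]$, with the weak topology.

The function $f(\nu,F)=\int(\varphi_\nu-\varphi)\,dF$ satisfies the hypotheses. Hence

$$
\min_{\nu\in X}\max_h\big(\varphi_\nu(h)-\varphi(h)\big)=\max_F\Big(\Psi(F)-\int\varphi\,dF\Big)\le0,
$$

which is (c). ∎

### A.6 Proof of the Lower Bound for a Known Scheme: Theorem 5

We construct a scheme in which the labels determine when one point's probability rises. Acquiring that point early prevents this time from being learned.

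**Parameters.** Put $\rho=1-2\beta\in(0,1)$, and define

$$
s_k=\rho^k,\qquad t_k=\lfloor(1-s_k)M\rfloor,\qquad d_k=\Big\lceil\big(1-(1-\tfrac32\beta)s_k\big)\frac M2\Big\rceil.
$$

The $d_k$ are nondecreasing. Let $Q$ be the least integer with $s_Q\le1/\kappa$. Write $\mu=bM$, which tends to zero. All limits are taken as $M\to\infty$ with $\kappa$ fixed.

**The scheme.** Let $x_i=i$, and split the points $2,\dots,N$ into blocks $A$ and $A'$ of size $M^2$. The label of point 1 specifies its loss in $\{0,1\}$, and all other losses are zero. The label of each point in $A$ consists of $Q$ elements of a prime field with more than $N$ elements.

Point 1 initially has probability $b$. Of the mass not given to point 1, block $A$ receives the fraction $1/2$ until point 1 is acquired, and $\beta/2$ afterwards. Block $A'$ receives the rest. Within each block, the draw is uniform over unacquired points.

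For each $1\le k\le Q$, the scheme makes a check after step $t_{k+1}$ if point 1 is still unacquired. It interpolates the $k$th label entries of the first $d_k$ acquired points of $A$ by a polynomial of degree less than $d_k$, using the indices as arguments. If the polynomial is nonzero at zero, or if fewer than $d_k$ points are available, the probability of point 1 rises to $\kappa b$ and stays there until it is acquired.

Every unacquired point other than point 1 has probability between $\beta/(2M^2)$ and $1/(M^2-M)$. The latter is at most $4/N=\kappa b$, so the scheme is in the band.

**Two consequences of the hypothesis.** Write $W=NT$. If $L_1=0$, then $V^*=0$, so $W=0$ almost surely. A log in which point 1 is not acquired has the same probability for both values of $L_1$. Hence $W=0$ on $\{\tau_1=\infty\}$ for every labelling.

Now set $L_1=1$, so that $\mathbb EW=1$. Under $\mathbb P_0$, give $j\in A$ the label $(f_1(j),\dots,f_Q(j))$. Here the $f_k$ are independent, and $f_k$ is uniform among polynomials of degree less than $d_k$ with $f_k(0)=0$. For $1\le k\le Q$, define $\mathbb P_k$ in the same way, except that $f_k(0)=1$.

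Under $\mathbb P_k$, all levels of point 1 after step $t_{k+1}$ equal $\kappa$, so $h_1\ge\kappa s_{k+1}$. Under $\mathbb P_0$ we have $h_1\ge1$. The variance hypothesis therefore gives

$$
\mu\,\mathbb E_0W^2\le C+\mu,\qquad\mu\,\mathbb E_kW^2\le\frac{C}{\kappa s_{k+1}}+\mu. \tag{10}
$$

**Early acquisition hides the rise.** Let $B_k$ be the event that $t_{k-1}<\tau_1\le t_k$ and fewer than $d_k$ points of $A$ are acquired in total. Put $z_k=\mu\,\mathbb E_0[W^2\mathbf 1_{B_k}]$.

The values of $f_k$ at fewer than $d_k$ distinct nonzero arguments are independent and uniform, whatever the value of $f_k(0)$. The probability of a log is the product of its recorded draw probabilities and the probability of the label values at its indices. Thus every log in $B_1\cup\dots\cup B_k$ has the same probability under $\mathbb P_0$ and $\mathbb P_k$. By (10),

$$
z_1+\dots+z_k\le\frac{C}{\kappa s_{k+1}}+\mu. \tag{11}
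$$

**Probabilities of the events.** Generate step $m$ from independent uniform variables. Point 1, if available, is drawn when $\omega_m\le q_m(1)$. Otherwise block $A$ is used when $\omega'_m$ is at most its current fraction. Let $\Omega$ be the event that, for every $1\le k\le Q$,

$$
\#\{m\le t_k:\omega'_m\le\tfrac12\}+\#\{m>t_k:\omega'_m\le\tfrac\beta2\}<d_k\le\#\{m\le t_{k+1}:\omega'_m\le\tfrac12\}.
$$

After division by $M/2$, the three quantities converge in probability to $1-(1-\beta)s_k$, $1-(1-\frac32\beta)s_k$ and $1-(1-2\beta)s_k$. These limits are strictly increasing, so $\mathbb P_0(\Omega)\to1$. Since $\Omega$ is independent of the $\omega_m$,

$$
\mathbb P_0(\tau_1\le M,\ \Omega^c)\le\kappa\mu\,\mathbb P_0(\Omega^c)=o(\mu).
$$

On $\Omega$, under $\mathbb P_0$, the probability of point 1 never rises. Thus $\mathbb P_0(\tau_1=m,\Omega)\le b$. Also on $\Omega$, the event $t_{k-1}<\tau_1\le t_k$ implies $B_k$. With $G=\{\tau_1\le M\}\setminus\bigcup_{k\le Q}B_k$, we obtain

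$$
\mathbb P_0(B_k)\le\mu(s_{k-1}-s_k)+o(\mu),\qquad\mathbb P_0(G)\le\mu s_Q+o(\mu).
$$

**Conclusion.** Split $\mathbb E_0W=1$ over these events and apply Cauchy–Schwarz to each. Using (10) and $s_Q\le1/\kappa$,

$$
1\le\sum_{k=1}^Q\sqrt{(1-\rho)s_{k-1}z_k}+\sqrt{C/\kappa}+o(1). \tag{12}
$$

Let $\ell=Q(1-\rho)$. Minimality of $Q$ gives $(Q-1)\ln(1/\rho)<\ln\kappa$, so $\ell\le1+\ln\kappa$. Summation by parts and (11) give

$$
\sum_{k=1}^Qs_{k-1}z_k=\sum_{k=1}^Q(s_{k-1}-s_k)\sum_{j\le k}z_j+s_Q\sum_{j\le Q}z_j\le\frac{C(\ell+1)}{\kappa\rho^2}+\mu.
$$

By Cauchy–Schwarz, the sum in (12) is at most $\rho^{-1}\sqrt{\ell(\ell+1)C/\kappa}+o(1)$. Letting $M\to\infty$ yields

$$
1\le\frac{3+\ln\kappa}{\rho}\sqrt{\frac C\kappa}.
$$

Since $\rho=1-8/\kappa$, this is the stated bound. ∎
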